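# Long-Horizon Q-Learning on a Fixed Finite MDP: A Risk-Seeking Limit Governed by $\alpha\log H$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman maximum makes Q-learning overestimate. Worst-case bounds control this effect by taking the step size $\alpha$ polynomially small in the horizon $H=1/(1-\gamma)$. We determine its actual size on any fixed finite Markov decision process (MDP) with rewards in $[0,1]$, for a constant step size and i.i.d. observations. Errors are measured relative to the value range $H$. We first prove finite-time bounds, with constants depending on the MDP and the sampling law. The noise floor is $O(\sqrt\alpha)$ for the negative error and $O(\sqrt{\alpha(1+\log H)})$ for the positive error. We then identify the exact limit. If $\alpha\to0$, $H\to\infty$, $\alpha k/H\to\infty$ and $\alpha\log H\to\kappa$, then $Q_k/H$ converges in mean to a deterministic table. For finite $\kappa$, this table is given by the unique solution of a risk-seeking Bellman equation with risk budget $\kappa$. At $\kappa=0$ it is correct. At $\kappa=\infty$, each end component receives the best long-run reward that it can reach with any positive probability. We characterize the MDPs whose critical budget is zero, finite and positive, or infinite.

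## 1 Introduction

Q-learning (Watkins and Dayan 1992) bootstraps from a maximum of noisy estimates, which biases its values upward (Thrun and Schwartz 1993; van Hasselt 2010). Lee (2026) studies this asymmetry by bounding the positive and negative parts of the error separately. As that paper points out, a gap between two upper bounds need not appear in the iterates. It therefore remains to find how much Q-learning actually overestimates, and what it learns when it does.

Consider a state with two actions. One waits at no reward. The other tosses a fair coin, which leads to reward $1$ forever or reward $0$ forever. Chang and Bansal (2026, Appendix C) observed, in the undiscounted reachability version of this example, that the waiting action freezes an overestimate of the toss. With discounting, an overestimate is stored for about $H/\alpha$ steps. During that time the toss is re-estimated about $H$ times, and the best estimate is kept. A fixed overestimate has probability $e^{-\Theta(1/\alpha)}$, so the outcome should depend on $\alpha\log H$.

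We prove that this quantity governs every fixed finite MDP, under i.i.d. observations and a constant step size. In the following summary, values are divided by $H$.

- **Finite-time separation.** The negative error has a noise floor $O(\sqrt\alpha)$ for all $\gamma$. The positive error has a floor $O(\sqrt{\alpha(1+\log H)})$ (Theorem 4), and the logarithm is necessary in general.
- **Exact limit.** As $\alpha\to0$ and $\gamma\to1$ with $\alpha\log H\to\kappa$, the table converges, after its transient, to a limit defined by a risk-seeking Bellman equation (Theorem 5). The equation has a closed form when every state lies in an end component (Corollary 7).
- **Phase transition.** The limit is correct up to a critical budget $\kappa_c$ and too high beyond it. Reachability conditions decide whether $\kappa_c$ is zero or infinite (Corollary 6).
- **Greedy policy.** For $0<\kappa<\infty$, with probability tending to one, a greedy policy started in an end component takes none of the gambles that inflate its values (Corollary 8).

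For a fixed MDP, the floors in Lee (2026) are of order $\sqrt{\alpha H}$ and $\sqrt{\alpha H^3}$ on this scale. Li et al. (2024) proved the tight worst-case sample complexity $\widetilde\Theta(H^4/\varepsilon^2)$ per state-action pair for unnormalized accuracy $\varepsilon\le1$, and Peng (2026) refined the trajectory version. The hard instance of Li et al. changes with $\gamma$, whereas we keep the MDP fixed. Zhang et al. (2024) and Wang (2026) describe the max-induced bias at a fixed discount factor. Devraj and Meyn (2022) study the asymptotic covariance as $\gamma\to1$. To our knowledge, the joint limit has not been identified before.

The analysis uses comparison systems, as in Wainwright (2019), Lee, Hu, and He (2023), and Lee (2026). It also uses pathwise nonexpansiveness (Abounadi, Bertsekas, and Borkar 2002; Yu and Bertsekas 2013) and an auxiliary noise sequence in the manner of Bravo and Cominetti (2024). Balancing rare events against a long time scale follows Freidlin and Wentzell (1984); see also Dupuis and Kushner (1989). The new ingredient is a switching system stopped at the end components. Its large deviations define the limiting equation and give matching bounds on the iterates.

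## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\mathbf u_i$ for a basis vector. Inequalities and the parts $x^\pm=\max\{\pm x,0\}$ are componentwise. Relative entropy is denoted by $\mathrm{KL}$. The positive constants $K$ and $\lambda$ may change between lines. They never depend on $\alpha$, $\gamma$, $k$ or $Q_0$.

### 2.2 Markov Decision Processes

Fix finite sets $\mathcal S$ and $\mathcal A$, and let $\mathcal X=\mathcal S\times\mathcal A$. A pair $i=(s,a)$ has state $s(i)=s$, transition law $P(\cdot\mid i)$, rewards $r(i,s')\in[0,1]$, and mean reward $R(i)$. Its *successors* are the states $s'$ with $P(s'\mid i)>0$. Put
$$Pv(i)=\sum_{s'}P(s'\mid i)v(s'),\qquad v_q(s)=\max_a q(s,a).$$

Let $h=1-\gamma=1/H$. The normalized optimal values $q^*=hQ^*$ and $v^*=hV^*$ satisfy $q^*=hR+\gamma Pv^*$. As $\gamma\to1$, $v^*$ converges to the optimal average reward, or *gain*, $g$ (Blackwell 1962; Puterman 1994). Hence $q^*\to Pg$ and $g=v_{Pg}$. A pair is *gain-optimal* if $Pg(i)=g(s(i))$.

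### 2.3 Definitions

Let $C$ be a nonempty set of pairs, with state set $\mathcal S_C$. It is an *end component* if all successors of its pairs lie in $\mathcal S_C$ and its pairs connect every state of $\mathcal S_C$ to every other. Every end component lies in a maximal one, and the maximal ones have disjoint state sets (de Alfaro 1997).

Let $\mathcal M$ be the family of maximal end components, which we call *components*. Let $\mathcal T$ be the set of pairs that belong to no component. The *exits* of $C$ are the pairs of $\mathcal T$ whose state lies in $\mathcal S_C$.

For $s,s'\in\mathcal S_C$, some policy travels from $s$ to $s'$ in a time $\tau$ with $\mathbb E\tau\le K$. Then $v^*(s)\ge\mathbb E[\gamma^\tau]v^*(s')\ge v^*(s')-h\mathbb E\tau$, so
$$|v^*(s)-v^*(s')|\le Kh,\qquad s,s'\in\mathcal S_C. \tag{1}$$
In particular, $g$ has a constant value $g_C$ on $\mathcal S_C$.

### 2.4 Q-Learning

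**Assumption 1.** The following conditions hold throughout.

1. The observations $o_k=(i_k,s_k')$ are i.i.d. with law $p(i,s')=d(i)P(s'\mid i)$, where $d(i)>0$ for every pair.
2. The step size $\alpha\in(0,1)$ is constant.
3. The initial table $Q_0\in[0,H]^{\mathcal X}$ is deterministic.

Let $r_k=r(i_k,s_k')$, let $\mathcal F_k=\sigma(o_0,\dots,o_{k-1})$, and let $e_k=Q_k-Q^*$. The normalized iterate $q_k=hQ_k$ stays in $[0,1]^{\mathcal X}$ and obeys
$$q_{k+1}=\Phi_k(q_k),\qquad \Phi_k(q)=q+\alpha\mathbf u_{i_k}\bigl(hr_k+\gamma v_q(s_k')-q(i_k)\bigr). \tag{2}$$

This scale is natural for goal-reaching tasks. Suppose that an absorbing goal pays $1$ per step and is initialized at its exact value, and that all other rewards are zero. Then (2) is the usual discounted Q-learning for reaching the goal, and $g$ is the maximal success probability.

## 3 Sign-Separated Analysis at Long Horizons

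### 3.1 Summary of the Comparison Systems

If $i_k\in C$, the target in (2) is at least $\gamma\min_Cq_k$. Therefore
$$\min_Cq_{k+1}\ge\min_Cq_k-\alpha h. \tag{3}$$
A component thus needs order $H/\alpha$ steps to lose an overestimate, while its exits fluctuate within order $1/\alpha$ steps. We separate these scales by freezing each component at a level.

For $c\in\mathbb R^{\mathcal M}$ and $x\in\mathbb R^{\mathcal T}$, define
$$v^c_x(s)=\begin{cases}c_C,&s\in\mathcal S_C,\\ \max_a x(s,a),&s\text{ lies in no component}.\end{cases}$$
A *control* is a measurable path $m=(m_t)_{0\le t\le T}$ of probability vectors on the support of $p$. It represents the local frequencies of the observations, and its *cost* is
$$I(m)=\int_0^T\mathrm{KL}(m_t\|p)\,dt.$$
The *stopped system* is the switching system
$$\dot x_t(i)=\sum_{s'}m_t(i,s')\bigl(v^c_{x_t}(s')-x_t(i)\bigr),\qquad i\in\mathcal T. \tag{4}$$
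Under the nominal control $m\equiv p$ it has a unique equilibrium $x^c$ (Lemma 12).

**Definition 2.** For $\kappa\in[0,\infty)$ and $i\in\mathcal T$, let
$$\mathcal R_\kappa(c)(i)=\sup\{x_T(i):\ x_0=x^c,\ T\ge0,\ I(m)\le\kappa\}.$$
The *risk-seeking Bellman equation* with budget $\kappa$ is
$$c_C=\max\Bigl\{g_C,\ \max_{i\text{ exit of }C}\mathcal R_\kappa(c)(i)\Bigr\},\qquad C\in\mathcal M. \tag{5}$$

The map $c\mapsto\mathcal R_\kappa(c)(i)$ is monotone and sublinear, and it commutes with adding constants. It dominates the risk-neutral value $x^c(i)$.

**Lemma 3.** *Equation (5) has a unique solution $c^\kappa$. This solution is continuous and nondecreasing in $\kappa$, and $c^0_C=g_C$. As $\kappa\to\infty$, it converges to*
$$c^\infty_C=\max\{g(s):\ s\text{ is reachable from }\mathcal S_C\text{ with positive probability}\}.$$

*Proof.* See Appendix A. ∎

For $\kappa\in[0,\infty]$, let $q^\kappa$ equal $c_C^\kappa$ on each $C$ and $x^{c^\kappa}$ on $\mathcal T$. Put $v^\kappa=v_{q^\kappa}$. Then $v^\kappa=c^\kappa_C$ on $\mathcal S_C$, and
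$$q^\kappa=Pv^\kappa,\qquad q^\kappa\ge q^0=Pg.$$

### 3.2 Finite-Time Rates for the Two Sign Components

**Theorem 4.** *Under Assumption 1, there are $K,\lambda>0$, depending only on the MDP and $d$, such that for all $\alpha,\gamma\in(0,1)$ and $k\ge0$,*
$$\mathbb E\|he_k^-\|\le2e^{-\lambda\alpha hk}+K\sqrt\alpha,$$
$$\mathbb E\|he_k^+\|\le2e^{-\lambda\alpha hk}+K\sqrt{\alpha(1+\log H)}.$$

*Proof.* See Appendix B. ∎

Thus, on a fixed MDP, a step size of order $\varepsilon^2/(1+\log H)$ suffices for relative accuracy $\varepsilon$. The next result describes what happens for larger step sizes.

### 3.3 The Long-Horizon Limit

**Theorem 5.** *Fix the MDP and $d$, and let Assumption 1 hold. Along any sequence of parameters $(\alpha,\gamma,k,Q_0)$ with*
$$\alpha\to0,\qquad\gamma\to1,\qquad\alpha hk\to\infty,\qquad\alpha\log H\to\kappa\in[0,\infty],$$
*we have*
$$\mathbb E\|hQ_k-q^\kappa\|\to0.$$
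*In particular, $he_k^-\to0$ and $he_k^+\to q^\kappa-q^0$ in mean.*

*Proof.* See Appendix C. ∎

The order of limits therefore matters. Letting $\alpha\to0$ before $\gamma\to1$ gives $q^0$. The opposite order gives $q^\infty$, whose values on components do not depend on how unlikely the best outcome is. Define the critical budget
$$\kappa_c=\sup\{\kappa\ge0:q^\kappa=q^0\}.$$

**Corollary 6.** *Under Assumption 1:*

1. *$\kappa_c=\infty$ if and only if no component can reach a state of larger gain. This is also necessary and sufficient for*
$$\lim_{\alpha\to0}\ \sup_{\gamma\in(0,1)}\ \limsup_{k\to\infty}\mathbb E\|he_k\|=0.$$
2. *$\kappa_c=0$ if and only if some component can reach a state of larger gain using only gain-optimal pairs.*

For example, $\kappa_c=\infty$ whenever the gain is constant, as in a communicating MDP.

**Corollary 7.** *Let $0<\kappa<\infty$, and suppose that every successor of $i\in\mathcal T$ lies in a component. Let $X$ be the level, under $c$, of the component entered from $i$. Put $\Lambda(t)=\log\mathbb Ee^{t(X-\mathbb EX)}$. Then $\mathcal R_\kappa(c)(i)$ equals*
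$$\mathsf R_\kappa(X):=\mathbb EX+\inf_{\theta>0}\frac1\theta\Bigl(\kappa+\int_0^\theta\frac{\Lambda(t)}t\,dt\Bigr). \tag{6}$$
*Moreover, $\mathsf R_\kappa(X)=\mathbb EX+\sqrt{\kappa\operatorname{Var}X}+o(\sqrt\kappa)$ as $\kappa\to0$.*

If every state lies in a component, (5) is therefore explicit and does not depend on $d$. Formula (6) resembles the entropic value-at-risk of Ahmadi-Javid (2012), which has $\Lambda(\theta)$ in place of the integral. The integral reflects the exponential forgetting of old samples.

**Corollary 8.** *In the setting of Theorem 5, let $0<\kappa<\infty$. With probability tending to one, every greedy policy of $Q_k$, started in any $\mathcal S_C$, visits only states with $v^\kappa(s)=c^\kappa_C$. If $\kappa$ is small enough, such a policy never uses a pair whose successors have different gains.*

The three corollaries are proved in Appendix C.

## 4 Examples

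**Example 9.** At a state $s_0$, the action *wait* pays $\omega\in[0,1)$ and returns to $s_0$. The action *try* moves to an absorbing state paying $1$ with probability $\beta\in(0,1)$. Otherwise it moves to an absorbing state paying $0$. With $X\sim\mathrm{Bernoulli}(\beta)$,
$$g(s_0)=\max\{\omega,\beta\},\qquad v^\kappa(s_0)=\max\{\omega,\mathsf R_\kappa(X)\}.$$

If $\omega>\beta$, the transition occurs at the finite positive budget that solves $\mathsf R_{\kappa_c}(X)=\omega$.

If $\omega=0$, then $\kappa_c=0$, and the overestimate is asymptotic to $\sqrt{\beta(1-\beta)\kappa}$ for small $\kappa$. Hence $\log H$ cannot be replaced by $o(\log H)$ in Theorem 4. For every finite $\kappa>0$, with probability tending to one, the greedy policy waits forever and earns $0$ instead of $\beta$.

If *wait* is replaced by a second copy of *try*, the optimal values for $\omega=0$ do not change, but $\kappa_c$ becomes infinite.

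**Example 10.** Place $n$ copies of $s_0$ in series, with $\omega=0$. A successful try leads to the next copy, and the last success leads to the rewarding state. By positive homogeneity, the first state has gain $\beta^n$ and limiting value $\mathsf R_\kappa(X)^n$.

Take $\beta=1/2$ and $\kappa=0.7$, which is close to $\alpha\log H$ for $\alpha=0.1$ and $\gamma=0.999$. Formula (6) gives $\mathsf R_\kappa(X)\approx0.87$. For $n=10$, the limiting value is about $0.24$, against a true value of $2^{-10}$. These figures evaluate the limit formula; they are not finite-parameter estimates.

## 5 Conclusion

On a fixed finite MDP with i.i.d. observations and a constant step size, the long-horizon error of Q-learning has an exact one-sided limit. The negative part vanishes on the scale $H$. The positive part is determined by a risk-seeking Bellman equation with budget $\alpha\log H$. The constants in Theorem 4 depend on the MDP, and Theorem 5 gives no rate of convergence. Adaptive sampling and decreasing step sizes are not covered.

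## Appendix A. Deterministic Comparison Systems

We use a Lyapunov function on the graph obtained by collapsing the components.

**Lemma 11.** *For each $\mu\in(0,1]$, there is a function $W\ge1$ on $\mathcal S$, constant on each $\mathcal S_C$, with the following property. If $i\in\mathcal T$ and a probability vector $\nu$ gives mass at least $\mu$ to every successor of $i$, then*
$$\sum_{s'}\nu(s')W(s')\le W(s(i))-1.$$

*Proof.* Collapse each $\mathcal S_C$ to one node, and keep the other states as nodes. Number the nodes $1,\dots,J$ successively. At each stage, choose a node all of whose $\mathcal T$-pairs have an already numbered successor.

Suppose that no choice is possible. Then every remaining node has a $\mathcal T$-pair whose successors all lie in remaining nodes. Select one such pair per node, and take a closed strongly connected set of the resulting graph. Its selected pairs, together with its components, form an end component containing a pair of $\mathcal T$. This is impossible, so the numbering exists.

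Put $\vartheta=\mu/2$, and let $W=\vartheta^{-J}(1-\vartheta^j)$ on node $j$. A $\mathcal T$-pair at node $j$ has a successor with a smaller number. The average in question is therefore at most
$$\vartheta^{-J}(1-\mu\vartheta^{j-1})=W(s(i))-\vartheta^{j-J}\le W(s(i))-1.\qquad∎$$

Let $W_0$ be this function when $\mu$ is the smallest positive transition probability. Then $PW_0(i)\le W_0(s(i))-1$ on $\mathcal T$.

System (4) is cooperative and Lipschitz, so it obeys the usual comparison principle. For a fixed control, $x_t$ is monotone and sublinear in $(x_0,c)$, and it commutes with adding a common constant to both. If the initial states and levels have norm at most $L$, solutions keep norm at most $L$, and comparison gives
$$\|x_t-x_t'\|\le\max\{\|x_0-x_0'\|,\|c-c'\|\}+2L\int_0^t\|m_u-m_u'\|_1\,du. \tag{7}$$
On an interval of length $T$ and cost at most $\kappa$, the Pinsker and Cauchy–Schwarz inequalities give
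$$\int\|m_u-p\|_1\,du\le\sqrt{2\kappa T}. \tag{8}$$

**Lemma 12.**

1. *The nominal system has a unique equilibrium $x^c$, which attracts bounded sets uniformly for bounded $c$.*
2. *Fix $L,\bar\kappa,\varepsilon>0$. For all sufficiently large $T$, all $\kappa\le\bar\kappa$, and all $\|x_0\|,\|c\|\le L$,*
$$\Bigl|\sup_{I(m)\le\kappa}x_T(i)-\mathcal R_\kappa(c)(i)\Bigr|\le\varepsilon.$$
3. *$\mathcal R_\kappa(c)$ is continuous in $\kappa$. It is monotone, sublinear and nonexpansive in $c$.*
4. *For each finite $\kappa$, there is a level vector $W\ge\mathbf 1$ such that $\mathcal R_\kappa(W)(i)\le W_C-1$ for every exit $i$ of every $C$.*

*Proof.* (1) The map $x\mapsto Pv_x^c$ is a monotone contraction in the maximum norm weighted by $W_0(s(i))$. The nominal flow $\dot x(i)=d(i)(Pv^c_x(i)-x(i))$ therefore converges exponentially to its fixed point. Comparison also shows that $x^c$ is monotone and sublinear in $c$, and commutes with adding constants.

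(2) Choose $T_0$ so that the nominal flow brings the ball of radius $L$ within $\varepsilon/4$ of $x^c$ in time $T_0$. A control of cost at most $\bar\kappa$ on $[0,T]$ has a subinterval of length $T_0$ with cost at most $\bar\kappa/\lfloor T/T_0\rfloor$. For large $T$, (7) and (8) place every solution within $\varepsilon/2$ of $x^c$ at the end of that subinterval. Any two solutions with this control are then within $\varepsilon$ at time $T$.

Comparing with the solution from $x^c$ gives the upper estimate. For the lower estimate, take any control admitted in Definition 2. Prepend nominal time if it is shorter than $T$, and keep its last $T$ time units otherwise.

(3) The properties in $c$ follow from those of the flow and of $x^c$. Let $\kappa<\kappa'$ and $I(m)\le\kappa'$. By convexity, $m'=p+(\kappa/\kappa')(m-p)$ has cost at most $\kappa$. By (8),
$$\int_0^T\|m_u-m_u'\|_1\,du\le\sqrt{2T(\kappa'-\kappa)}.$$
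Continuity in $\kappa$ follows from (7) and part (2).

(4) Extend a control of cost at most $\kappa$ by $m_t=p$ and $x_t=x^c$ for $t<0$. With $\rho_t=\sum_{s'}m_t(i,s')\le1$, variation of constants gives
$$x_t(i)=\sum_{s'}\int_{-\infty}^te^{-\int_u^t\rho}\,m_u(i,s')\,v^c_{x_u}(s')\,du.$$
The weights sum to one. Let $p_{\min}$ be the smallest positive entry of $p$, and choose $T_0$ with $T_0p_{\min}-\sqrt{2\kappa T_0}\ge1$. By (8), every successor receives total weight at least $e^{-T_0}$.

Take $W$ from Lemma 11 with $\mu=\min\{e^{-T_0},p_{\min}\}$, and use its values on components as levels. The contraction in part (1) maps the vector $W(s(\cdot))-1$ below itself, so $x^W(i)\le W(s(i))-1$. As long as $x_u(j)\le W(s(j))$ for all $j$ and all $u\le t$, the displayed formula gives $x_t(i)\le W(s(i))-1$. By continuity, the first condition never fails. ∎

**Proof of Lemma 3.** Write $\mathcal B_\kappa(c)$ for the right side of (5). We first show that
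$$c\le\mathcal B_\kappa(c)\quad\text{and}\quad c'\ge\mathcal B_\kappa(c')\quad\Longrightarrow\quad c\le c'. \tag{9}$$
Take $W$ from Lemma 12(4), and suppose that $\varepsilon=\max_C(c_C-c_C')/W_C$ is positive. At a maximizing $C$, we have $g_C\le c'_C<c_C$. For every exit $i$ of $C$, sublinearity gives
$$\mathcal R_\kappa(c)(i)\le c_C'+\varepsilon(W_C-1)<c_C.$$
This contradicts $c\le\mathcal B_\kappa(c)$.

The continuous monotone map $\mathcal B_\kappa$ preserves $[0,1]^{\mathcal M}$, so iteration from zero gives a fixed point. Uniqueness and monotonicity in $\kappa$ follow from (9). Continuity follows from uniqueness, compactness and Lemma 12(3). Since $x^g=Pg$ on $\mathcal T$, the vector $(g_C)$ solves (5) at $\kappa=0$.

Let $G_C$ be the largest gain reachable from $C$. An exit of $C$ depends only on levels $G_{C'}\le G_C$. Hence $G\ge\mathcal B_\kappa(G)$, and $c^\kappa\le G$.

For the converse, take a simple path that leaves $C$ through an exit $i$, has no intermediate state in a component, and ends at $s$. Suppose it has $l$ transitions. Consider the control that samples each of these transitions exclusively for time $T_0$, in reverse order. Its cost is finite, and for $c\in[0,1]^{\mathcal M}$ it yields
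$$x_{lT_0}(i)\ge v^c_{x^c}(s)-le^{-T_0}.$$
Letting $\kappa\to\infty$ and then $T_0\to\infty$ gives $\lim_\kappa c^\kappa_C\ge\lim_\kappa v^\kappa(s)\ge g(s)$. Chaining such paths through the intervening components proves $\lim_\kappa c^\kappa_C\ge G_C$. ∎

Call a pair *tight* if $q^\kappa(i)=v^\kappa(s(i))$. Call it a *gamble* if $v^\kappa$ is not constant on its successors.

**Lemma 13.** *Let $0<\kappa<\infty$. No path of tight pairs that starts in a component contains a gamble. Hence $v^\kappa$ is constant along every such path.*

*Proof.* Suppose otherwise, and take a shortest such path $i_0,\dots,i_l$ ending in a gamble. Only its first state lies in a component $C$. Thus $i_0$ is an exit, and all pairs of the path lie in $\mathcal T$.

For one time unit, move a small amount of sampling mass from a lowest-valued successor of $i_l$ to a highest-valued one. The cost can be made smaller than $\kappa$. With $c=c^\kappa$, the drift of (4) at $x^c$ is then nonnegative, and it is positive at $i_l$. Therefore $f_t=x_t-x^c\ge0$, and $f_t(i_l)>0$ for $t>0$.

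For $j\ge1$, tightness gives $v^c_{x_t}(s(i_j))-v^\kappa(s(i_j))\ge f_t(i_j)$. Hence
$$\dot f_t(i_{j-1})\ge-f_t(i_{j-1})+p(i_{j-1},s(i_j))f_t(i_j).$$
By backward induction, $f_1(i_0)>0$. Thus $\mathcal R_\kappa(c)(i_0)>x^c(i_0)=c_C$, contradicting (5). The last assertion follows from $q^\kappa=Pv^\kappa$. ∎

## Appendix B. Stochastic Comparison Systems and Finite-Time Bounds

Each $\Phi_k$ is monotone and nonexpansive, and $\Phi_k-\mathrm{id}$ is $2\alpha$-Lipschitz. The next lemma converts an approximate supersolution into a bound on Q-learning.

**Lemma 14.** *Let $(x_k)_{k\ge k_0}$ be a bounded adapted process such that*
$$\Phi_k(x_k)\le x_{k+1}+\alpha\xi_k\mathbf u_{i_k}+\alpha\eta_k\mathbf 1.$$
*Here $\xi_k$ is a function of $o_k$ with $|\xi_k|\le\sigma$ and $\mathbb E[\xi_k\mid i_k]=0$, while $\eta_k\ge0$ and $\mathbb E\eta_k\le\eta$. Then*
$$\mathbb E\|(q_k-x_k)^+\|\le2e^{-\lambda\alpha h(k-k_0)}\,\mathbb E\|(q_{k_0}-x_{k_0})^+\|+KH(\sigma\sqrt\alpha+\eta).$$
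*If the hypothesis holds with the reverse inequality and $\eta_k=0$, the same bound holds for the negative parts. Both statements also hold on $U\times\mathcal A$ for any set $U$ of states closed under all actions.*

*Proof.* Use blocks of $n=\lceil B/\alpha\rceil$ steps, where $B$ is a constant with $|\mathcal X|e^{-B\min d}\le1/2$. On a block starting at time $l$, let $y_k$ follow (2) from $y_l=x_l$. Put $Z_k=\alpha\sum_{t=l}^{k-1}\xi_t\mathbf u_{i_t}$. The three properties of $\Phi_k$ give, by induction,
$$y_k\le x_k+Z_k+\alpha\sum_{t=l}^{k-1}\bigl(2\|Z_t\|+\eta_t\bigr)\mathbf 1. \tag{10}$$
Orthogonality of martingale increments gives $\mathbb E\|Z_k\|\le\alpha\sigma\sqrt n$. Hence, throughout the block,
$$\mathbb E\|(y_k-x_k)^+\|\le K(\sigma\sqrt\alpha+\eta).$$

Let $D=\|(q_l-x_l)^+\|$. Then $q_k-y_k\le D\mathbf 1$ throughout the block. Each visit to a pair replaces a bound $b$ on that coordinate by $(1-\alpha)b+\alpha\gamma D$. If pair $i$ is visited $n_i$ times, it follows that
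$$\|(q_{l+n}-y_{l+n})^+\|\le\bigl(\gamma+h\max_i(1-\alpha)^{n_i}\bigr)D.$$
The factor is independent of $\mathcal F_l$. Since $\mathbb E(1-\alpha)^{n_i}=(1-\alpha d(i))^n$, its mean is at most $1-h/2$.

Iterate over the blocks, using nonexpansiveness on one incomplete block. The reverse inequality is symmetric. A closed set of states evolves autonomously, so the proof applies there as well. ∎

Let $\xi_k^*=hr_k+\gamma v^*(s_k')-q^*(i_k)$. It has conditional mean zero given $i_k$, and by (1),
$$|\xi_k^*|\le Kh\qquad\text{whenever }i_k\notin\mathcal T. \tag{11}$$

**Lemma 15.** *Let $\phi\in[0,\infty)^{\mathcal M}$. Let $(w_k)$ be a bounded adapted sequence of nonnegative functions on $\mathcal S$, with $w_k=v^*+\phi_C$ on each $\mathcal S_C$. Set $x_k=q^*+\phi_C$ on each $C$. On $\mathcal T$, start from a nonnegative vector and update only the sampled pair:*
$$x_{k+1}(i_k)=(1-\alpha)x_k(i_k)+\alpha\bigl(hr_k+\gamma w_k(s_k')\bigr).$$
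*Put $\eta_k=\|(v_{x_k}-w_k)^+\|$. If $\mathbb E\eta_k\le\eta$ for all $k\ge k_0$, then*
$$\mathbb E\|(q_k-x_k)^+\|\le2e^{-\lambda\alpha h(k-k_0)}+K\sqrt\alpha+KH\eta.$$

*Proof.* If $i_k\in\mathcal T$, then $\Phi_k(x_k)\le x_{k+1}+\alpha\eta_k\mathbf 1$. If $i_k\in C$, the temporal difference at $x_k$ is at most
$$\xi_k^*-h\phi_C+\eta_k\le\xi_k^*+\eta_k.$$
Apply Lemma 14 with $\xi_k=\xi_k^*1_{\{i_k\notin\mathcal T\}}$ and $\sigma=Kh$. ∎

**Proof of Theorem 4.**

*Negative part.* Fix a deterministic optimal policy $\pi$. Let $E$ be the set of pairs $(s,\pi(s))$ with $s$ recurrent under $\pi$. Recurrent classes are end components, so $E\cap\mathcal T=\emptyset$.

Let $z_0=0$, and keep $z_k=0$ on $E$. For $i_k\notin E$, update the sampled coordinate by
$$z_{k+1}(i_k)=(1-\alpha)z_k(i_k)+\alpha\bigl(\xi_k^*+\gamma z_k(s_k',\pi(s_k'))\bigr).$$
The process $x_k=q^*+z_k$ satisfies $v_{x_k}(s)\ge v^*(s)+z_k(s,\pi(s))$. Thus the reverse form of Lemma 14 applies with $\xi_k=\xi_k^*1_{\{i_k\in E\}}$. By (11),
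$$\mathbb E\|(q_k-q^*)^-\|\le2e^{-\lambda\alpha hk}+K\sqrt\alpha+\mathbb E\|z_k\|.$$

It remains to bound $z_k$. Over a block of $n=\lceil B/\alpha\rceil$ steps, linearity gives $z_{l+n}=\Psi z_l+\tilde z$. The matrix $\Psi$ is nonnegative and independent of $\mathcal F_l$. The argument for (10), applied to both signs, gives $\mathbb E\|\tilde z\|\le K\sqrt\alpha$.

We have $\mathbb E\Psi=A^n$, where $A$ is the mean one-step matrix on $\mathcal X\setminus E$. Let $\tau(i)\ge1$ be the expected time to enter $E$ from $i$, following $\pi$ after the first action. Then
$$A\tau\le\tau-\alpha d\le(1-\lambda\alpha)\tau.$$
There are finitely many policies, so one constant $B$ gives $\mathbb E\|\Psi\|\le\mathbf 1^\top A^n\mathbf 1\le1/2$ for all of them. Iterating, with one incomplete block, yields $\mathbb E\|z_k\|\le K\sqrt\alpha$.

*Positive part.* For $\varepsilon\in(0,1]$, apply Lemma 15 with $w_k=v^*+\varepsilon W_0$. Start each $i\in\mathcal T$ at its mean target:
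$$x_0(i)=q^*(i)+\gamma\varepsilon PW_0(i)\le w_0(s(i))-\varepsilon.$$
Conditionally on the sampled pairs, $x_k(i)-x_0(i)$ is a weighted sum of independent, centered, bounded variables. The squares of the weights sum to at most $\alpha$. Hoeffding's inequality gives a constant $K_0$ with
$$\mathbb P(x_k(i)-x_0(i)>t)\le e^{-t^2/(K_0\alpha)},\qquad t>0.$$
Since $\eta_k\le\max_{i\in\mathcal T}(x_k(i)-x_0(i)-\varepsilon)^+$, we obtain
$$\mathbb E\eta_k\le K\sqrt\alpha\,e^{-\varepsilon^2/(K_0\alpha)}.$$

Take $\varepsilon=\sqrt{K_0\alpha\log H}$; if this exceeds one, the claim is trivial. Then $H\,\mathbb E\eta_k\le K\sqrt\alpha$. Also $\mathbb E\|(x_k-q^*)^+\|\le K(\varepsilon+\sqrt\alpha)$. Lemma 15 completes the proof. ∎

## Appendix C. Proof of the Long-Horizon Limit

### C.1 Large Deviations on a Window

We also need the *full system*
$$\dot q_t(i)=\sum_{s'}m_t(i,s')\bigl(v_{q_t}(s')-q_t(i)\bigr),\qquad i\in\mathcal X. \tag{12}$$
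It is monotone and commutes with adding constants.

Identify a control on $[0,T]$ with its cumulative path $N_t=\int_0^tm_u\,du$, and give these paths the uniform topology. A window of $\lceil T/\alpha\rceil$ observations defines the empirical control $m_t^\alpha=\delta_{o_{\lfloor t/\alpha\rfloor}}$. We use three facts for fixed $T$.

- **(F1)** On this window, (2) stays within $O(\alpha+h)$ of (12) driven by $m^\alpha$. The error is uniform over samples and bounded initial states. Indeed, each step contributes $O(\alpha^2+\alpha h)$, and the maps are nonexpansive. The same holds for the stopped recursion and (4), where an error in the frozen values adds at most its norm.
- **(F2)** The solutions of (4) and (12) are continuous in $N$, uniformly over bounded initial states. Along a solution, the vector field of each observation is Lipschitz in time. Integration by parts against $N-N'$, followed by Gronwall's inequality, bounds the difference of two solutions by a constant times $\sup_t\|N_t-N_t'\|$.
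- **(F3)** By Mogulskii's theorem (Dembo and Zeitouni 1998, Theorem 5.1.2), for closed $F$ and open $O$,
$$\limsup_{\alpha\to0}\alpha\log\mathbb P(m^\alpha\in F)\le-\inf_FI,\qquad\liminf_{\alpha\to0}\alpha\log\mathbb P(m^\alpha\in O)\ge-\inf_OI.$$
The local rate is $\mathrm{KL}(\cdot\|p)$ because this is the Cramér transform of a random basis vector with law $p$. Also, $m^\alpha\to p$ in probability in this topology, by the law of large numbers.

### C.2 Proof of Theorem 5

Fix the sequence $(\alpha,\gamma,Q_0)$. Call a sequence of times $k$ *admissible* if $\alpha hk\to\infty$. We write $o_P(1)$ for terms that tend to zero in probability.

**Step 1: upper bound for finite $\kappa$.** Fix $\kappa'>\kappa$ and $\varepsilon>0$. Take $W$ from Lemma 12(4) for $\kappa'$, and put $c=c^{\kappa'}+\varepsilon W$. By sublinearity,
$$\mathcal R_{\kappa'}(c)(i)\le c_C-\varepsilon\qquad\text{for every exit }i\text{ of every }C. \tag{13}$$

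Use Lemma 15 with $\phi_C=c_C-g_C\ge0$ and with $x_0=0$ on $\mathcal T$. At states outside the components, set $w_k(s)=\max_ax_k(s,a)$. Then $x_k$ follows the stopped recursion on $\mathcal T$. Its frozen values $v^*+\phi_C$ converge to $c_C$, and it is bounded by $L=1+\|c\|$.

By Lemma 12(2) and (13), we can choose $T$ with the following property. Every control of cost at most $\kappa'$ on $[0,T]$, started from $L\mathbf 1$, ends with all exits at most $c_C-3\varepsilon/4$. By (F2), the controls that end with some exit at least $c_C-\varepsilon/2$ form a closed set. All of them have cost above $\kappa'$.

Apply (F1), (F3) and monotonicity to the $k_0=\lceil T/\alpha\rceil$ observations preceding time $k$. Outside an event of probability at most $e^{-(\kappa'-o(1))/\alpha}$, every exit satisfies $x_k(i)\le w_k(s(i))$, and hence $\eta_k=0$. This estimate is uniform in $k\ge k_0$. Since $H=e^{(\kappa+o(1))/\alpha}$,
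$$H\sup_{k\ge k_0}\mathbb E\eta_k\to0.$$

Lemma 15 now gives $v_{q_k}\le c_C+o_P(1)$ on $\mathcal S_C$ at admissible times. Let $\varepsilon\downarrow0$ and then $\kappa'\downarrow\kappa$. By Lemma 3,
$$v_{q_k}\le c^\kappa_C+o_P(1)\qquad\text{on }\mathcal S_C. \tag{14}$$

**Step 2: upper bound for $\kappa=\infty$.** Let $U$ be the closed set of states reachable from $C$, and let $G=c_C^\infty=\max_Ug$. Given $\varepsilon>0$, fix a discount factor $\gamma_0$ whose optimal value function $b$ satisfies $(1-\gamma_0)b\le G+\varepsilon$ on $U$. Its Bellman equation gives
$$R(i)+Pb(i)\le b(s(i))+G+\varepsilon\qquad\text{on }U\times\mathcal A.$$

Consider the constant process $x(i)=G+\varepsilon+hb(s(i))$. Its temporal difference is
$$h\bigl(r_k+\gamma b(s_k')-b(s(i_k))-G-\varepsilon\bigr).$$
Since $b\ge0$, its conditional mean is nonpositive. Its centered part is at most $K_\varepsilon h$ in absolute value. Lemma 14 on $U\times\mathcal A$ gives $q_k\le G+\varepsilon+o_P(1)$ there. This proves (14) for $\kappa=\infty$.

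**Step 3: lower bound.** Define
$$c_C=\sup\Bigl\{b\in\mathbb R:\ \mathbb P\bigl(\min_Cq_k<b\bigr)\to0\text{ for every admissible sequence }k\Bigr\}.$$
Theorem 4 and $q^*\to Pg$ give $g_C\le c_C\le1$. This suffices when $\kappa=0$.

Let $\kappa>0$, and fix a finite $\kappa'<\kappa$. We claim that $\mathcal R_{\kappa'}(c)(i)\le c_C$ for every exit $i$ of every $C$.

Suppose that this fails for $i$ and $C$. By Lemma 12(2), some control of cost at most $\kappa'$ drives the stopped system from zero to $x_T(i)>c_C$. Let $\underline q$ equal $c_{C'}$ on each component $C'$ and zero on $\mathcal T$. Run the full system (12) from $\underline q$ with this control. Its entries on each $C'$ stay at least $c_{C'}$, so it dominates the stopped solution on $\mathcal T$. In particular, $q_T(i)>c_C$.

Append one time unit of nominal control. Every pair of $C$ having $s(i)$ as a successor immediately rises above $c_C$. It stays above, because its excess $f$ satisfies $\dot f\ge-f$. By strong connectivity, the same then holds for every pair of $C$. Hence the solution ends above $c_C+4\delta$ on all of $C$, for some $\delta>0$.

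By (F1)–(F3), a window of $\lceil(T+1)/\alpha\rceil$ observations therefore has a *success event* with two properties:

- Its probability is at least $e^{-(\kappa'+o(1))/\alpha}$.
- On this event, every table in $[0,1]^{\mathcal X}$ that is at least $\underline q-\delta\mathbf 1$ ends the window at least $c_C+2\delta$ on $C$.

Let $k$ be admissible, and put $k'=k-\lfloor\delta H/(2\alpha)\rfloor$. Then $k'$ is admissible too. With probability tending to one, $q_{k'}\ge\underline q-(\delta/2)\mathbf 1$. On this event, (3) gives $q_l\ge\underline q-\delta\mathbf 1$ for all $l\in[k',k]$.

This interval contains order $H$ disjoint windows, and their success events are independent. Since $\kappa'<\kappa$,
$$He^{-(\kappa'+o(1))/\alpha}\to\infty.$$
With probability tending to one, some window succeeds. Applying (3) after that window gives $\min_Cq_k\ge c_C+3\delta/2$. This contradicts the definition of $c_C$ and proves the claim.

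Thus $c\ge\mathcal B_{\kappa'}(c)$, and (9) gives $c\ge c^{\kappa'}$. Letting $\kappa'\uparrow\kappa$ yields
$$\min_Cq_k\ge c^\kappa_C-o_P(1). \tag{15}$$

**Step 4: the remaining pairs.** By (14) and (15), at admissible times, $q_k\to c_C^\kappa$ on $C$ and $v_{q_k}\to c^\kappa_C$ on $\mathcal S_C$ in probability.

Fix $T$. One step changes the table by at most $\alpha$. Using a finite grid of admissible times, we see that these convergences hold uniformly over the last $\lceil T/\alpha\rceil$ steps before $k$. On that window, $q|_{\mathcal T}$ follows the stopped recursion with frozen values $c^\kappa+o_P(1)$. By (F1)–(F3), it ends within $o_P(1)$ of a nominal solution of (4) at time $T$.

Let $T\to\infty$ and use Lemma 12(1). This gives $q_k|_{\mathcal T}\to x^{c^\kappa}$ in probability. All tables are bounded, so the convergence also holds in mean. The statements about $e_k^\pm$ follow from $q^*\to q^0$ and $q^\kappa\ge q^0$. ∎

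### C.3 Proofs of the Corollaries

**Proof of Corollary 6.** (1) The reachability criterion follows from Lemma 3.

Suppose that $\kappa_c=\infty$. Take any sequence with $\alpha\to0$ and $\alpha hk\to\infty$. Pass to a subsequence on which either $H$ is bounded, or $H\to\infty$ and $\alpha\log H$ converges in $[0,\infty]$. Theorem 4 in the first case, and Theorem 5 in the second, give $\mathbb E\|he_k\|\to0$. This proves the uniform limit. If $\kappa_c<\infty$, Theorem 5 with $\kappa=\infty$ shows that the uniform limit fails.

(2) If $q^\kappa=q^0$ for some $\kappa>0$, the tight pairs are the gain-optimal ones. By Lemma 13, the gain is constant along every gain-optimal path from a component.

Conversely, suppose that no such path reaches a larger gain. Let $U$ be the set of states on these paths, including the states of the components. All successors of a gain-optimal pair $i$ at $U$ have gain $g(s(i))$. Otherwise, the first violation along a path would have a successor of larger gain.

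By Lemma 12(3), for small $\kappa>0$, every pair $i\in\mathcal T$ that is not gain-optimal satisfies $\mathcal R_\kappa(g)(i)\le g(s(i))$. Run (4) from $x^g$ with levels $g$ and cost at most $\kappa$. Let $f(t)$ be the largest value of $(x_t(i)-g(s(i)))^+$ over the gain-optimal pairs of $\mathcal T$ at $U$. Each of these coordinates moves toward targets that are at most $g(s(i))+f(t)$. Hence $f$ is nonincreasing, and $f(0)=0$.

It follows that all exits satisfy $\mathcal R_\kappa(g)(i)\le g(s(i))$. Therefore $g$ solves (5), and $\kappa_c>0$. ∎

**Proof of Corollary 7.** The case of constant $X$ is immediate, so assume that $X$ is not constant. Write $m_t(i,\cdot)=\rho_t\nu_t$, where $\nu_t$ is a probability vector, and put $u(t)=\int_t^T\rho$. Solving (4) gives
$$x_T(i)-\mathbb EX=\int_0^T\rho_te^{-u(t)}(\mathbb E_{\nu_t}X-\mathbb EX)\,dt.$$
The chain rule for relative entropy gives $\mathrm{KL}(m_t\|p)\ge\rho_t\mathrm{KL}(\nu_t\|P(\cdot\mid i))$. The Gibbs variational inequality gives
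$$\theta e^{-u}(\mathbb E_\nu X-\mathbb EX)\le\mathrm{KL}(\nu\|P(\cdot\mid i))+\Lambda(\theta e^{-u}).$$
Multiply by $\rho_t$, integrate, and use $\Lambda\ge0$. This proves that $\mathcal R_\kappa(c)(i)\le\mathsf R_\kappa(X)$.

For equality, keep $\rho_t=d(i)$ and leave the other pairs nominal. Take $\nu_t$ proportional to $e^{\theta e^{-u(t)}X}P(\cdot\mid i)$. Both inequalities are then equalities. As $T\to\infty$, the cost increases to
$$\kappa(\theta)=\int_0^\theta\frac{t\Lambda'(t)-\Lambda(t)}t\,dt.$$
The numerator increases from zero to $-\log\mathbb P(X=\max X)>0$. Hence $\kappa(\theta)$ increases continuously from $0$ to $\infty$. Choosing $\kappa(\theta)=\kappa$ proves (6).

At this $\theta$, the value is $\mathbb EX+\Lambda(\theta)/\theta$. The expansion follows from $\Lambda(\theta)\sim\theta^2\operatorname{Var}X/2$ and $\kappa(\theta)\sim\theta^2\operatorname{Var}X/4$ as $\theta\to0$. ∎

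**Proof of Corollary 8.** By Theorem 5, with probability tending to one, every greedy pair of $Q_k$ is tight for $q^\kappa$. Lemma 13 gives the first assertion. Since $v^\kappa\to g$ as $\kappa\to0$, every pair whose successors have different gains is a gamble for all small $\kappa$. This gives the second assertion. ∎
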